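# Optimality conditions of order five for Linear Copositive Programming problems over polyhedral cones cut by a quadric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kostyukova and Tchemisova proved an optimality criterion for Linear Copositive Programming problems with isolated immobile indices. It was later extended to arbitrary sets of immobile indices and to polyhedral index cones. We prove a criterion for index cones obtained by cutting a polyhedral cone with one quadratic equation or inequality of any signature, and for linear images and finite unions of such cones. It requires no constraint qualification and no assumption on the immobile indices. For a problem in $n$ variables, the multiplier is a combination of at most $n$ Taylor coefficients of order at most five, taken along curves that each span at most four dimensions. The constants five and four do not depend on the size of the problem, and both are sharp. For cones cut out by two quadrics, even by two second-order cone constraints, no such constants exist. For feasible problems over the one-quadric cones, we also prove strong duality when the optimal value is finite, and an exact reduction to at most $n$ sections of the index cone of dimension at most four. The reduction holds for convex problems as well.

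**Keywords:** Copositive Programming, set-semidefinite optimization, Constraint Qualifications, immobile index, immobility order, optimality conditions, strong duality.

**Abbreviations:** LCP (Linear Copositive Programming), SIP (Semi-Infinite Programming), CQ (Constraint Qualification).

**AMS classification:** 90C25, 90C34, 90C46.

## 1. Introduction

Given a cone $K\subset\mathbb R^k$, called the *index cone*, a Linear Copositive Programming (LCP) problem over $K$ asks to minimize a linear function subject to an affine matrix function taking its value in

$$\mathcal C(K):=\{D\in\mathcal S(k):\ t^TDt\ge0\ \ \forall t\in K\}.\tag{1}$$

Here $\mathcal S(k)$ is the space of symmetric $k\times k$ matrices. The classical case $K=\mathbb R^k_+$ is surveyed in [1], and the general case is also known as set-semidefinite optimization [2]. Non-polyhedral index cones arise in conic reformulations and relaxations of quadratically constrained problems, such as trust-region problems with linear constraints [3,4].

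Under the Slater condition, optimality is characterized by a multiplier that is a sum of matrices $\tau\tau^T$ with $\tau\in K$; see [5] for $K=\mathbb R^k_+$. Without a constraint qualification (CQ), such a multiplier may not exist. Facial reduction [6] always provides one in the dual cone of a minimal face, but does not say what the elements of that cone look like.

For $K=\mathbb R^k_+$, Kostyukova and Tchemisova [7, Theorem 3.2] gave an explicit answer in terms of *immobile indices*, that is, indices whose constraints are active at every feasible point. If there are finitely many normalized immobile indices $t^*(j)$, $j\in J$, then optimality is characterized by a multiplier

$$\Omega=\sum_{j\in J}\big(l(j)t^*(j)^T+t^*(j)l(j)^T\big)+\sum_{j\in I}\tau(j)\tau(j)^T,\tag{2}$$

with $\tau(j)\ge0$ and sign conditions on $l(j)$. The finiteness assumption was removed by Kostyukova, Tchemisova and Dudina [8], and polyhedral index cones were treated in [9]. For the orthant, this approach has also produced an extended dual problem [10], descriptions of faces [11] and regularization algorithms [12].

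All these results use the polyhedrality of $K$. For a single second-order cone, the S-lemma gives a semidefinite description of $\mathcal C(K)$ [13], and its faces are classified in [14]. To our knowledge, no explicit CQ-free criterion has been published for cones that combine a quadratic constraint with arbitrarily many linear ones.

In this paper we prove such a criterion for *one-quadric cones* (Definition 2.1). They include every cone $\{t\in P:\ t^TQt\ge0\}$ with $P$ a polyhedral cone and $Q\in\mathcal S(k)$, and the cones over intersections of finitely many Euclidean balls. The terms in (2) are Taylor coefficients of orders zero and one of $\gamma(s)\gamma(s)^T$ along straight lines $\gamma$. We replace lines by curves and determine exactly how complicated these curves must be.

* For one-quadric cones and $n$ variables, at most $n$ coefficients of order at most **five**, along curves spanning at most **four** dimensions, characterize optimality (Theorem 3.6).
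* Neither five nor four can be lowered (Example 3.7).
* With two second-order cone constraints in $\mathbb R^k_+$, order at least $2k-6$ and dimension at least $k-2$ may be necessary (Example 3.8).
* A feasible linear or convex problem over a one-quadric cone keeps its optimal value when $K$ is replaced by at most $n$ suitable sections of dimension at most four (Theorem 4.2).

For polyhedral $K$, our proof returns the known first-order criterion, which we do not claim as new.

Several of our tools are borrowed. Orders of vanishing have been used to describe faces of cones of nonnegative polynomials [15,16]. Lemma 3.1 is a version of the classical lexicographic decomposition (cf. [17]). The successive restrictions in Lemma 3.5 follow facial reduction [6,12], and the use of Helly's theorem in Semi-Infinite Programming (SIP) is classical [18]. The new step consists of Lemmas 3.2 and 3.3, which decompose limits of constraints into terms that involve only four vectors.

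Section 2 formulates the problem and defines immobility orders along curves. Section 3 contains the criterion and the two examples. Section 4 treats duality and the finite reduction, and Section 5 concludes.

## 2. The LCP problem over a one-quadric cone. Immobile indices and immobility orders

We use the inner product $A\bullet B:=\operatorname{trace}(AB)$ on $\mathcal S(k)$ and write $\mathcal W^\perp$ for the orthogonal complement of a subspace $\mathcal W$. The vectors $e_p$ form the standard basis, and $e$ is the vector of ones. The order of vanishing at $0$ of an analytic function is denoted by $\operatorname{ord}$. A *positive combination* is a finite, nonempty linear combination with positive coefficients.

Consider the problem

$$\min_{x\in\mathbb R^n}c^Tx\quad\text{s.t.}\quad\mathcal A(x):=A_0+\sum_{i=1}^nx_iA_i\in\mathcal C(K),\tag{3}$$

where $A_0,\dots,A_n\in\mathcal S(k)$. Its feasible set $X$ is assumed to be nonempty.

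**Definition 2.1.** A set $K\subset\mathbb R^k$ is a *one-quadric cone* if it is a finite union of sets of the form

$$\{Bz:\ z\in\mathbb R^l_+,\ g(z)=0\},\tag{4}$$

where the integer $l$, the $k\times l$ matrix $B$ and the quadratic form $g$ may depend on the set.

Such a cone need not be convex. Polyhedral cones correspond to $g=0$.

**Proposition 2.2.** *The following are one-quadric cones:*

*(a) $\{t\in P:\ t^TQt=0\}$ and $\{t\in P:\ t^TQt\ge0\}$, for any polyhedral cone $P$ and any $Q\in\mathcal S(k)$;*

*(b) the cone $\mathbb R_+(\{1\}\times T)$, where $T\subset\mathbb R^{k-1}$ is nonempty, bounded and defined by finitely many inequalities $\beta_p\|\tau\|^2+a_p^T\tau+b_p\ge0$.*

**Proof.** (a) Write $P=B\mathbb R^l_+$. The first set has the form (4). The second is the image under $(z,z_0)\mapsto Bz$ of

$$\{(z,z_0)\in\mathbb R^{l+1}_+:\ z^TB^TQBz-z_0\,e^Tz=0\}.$$

(b) We use a standard lifting (cf. [19]). Choose $R>0$ with $\|\tau\|^2\le R$ on $T$. The cone in question is the projection onto $(t_0,\tau)$ of the set given by

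$$t_0\eta=\|\tau\|^2,\qquad0\le\eta\le Rt_0,\qquad\beta_p\eta+a_p^T\tau+b_pt_0\ge0\ \ \forall p.$$

This set is covered by (a), and Definition 2.1 is stable under linear maps. $\square$

In particular, the product of an orthant and a second-order cone is a one-quadric cone.

As in [7], an index $t\in K$ is *immobile* if $t^T\mathcal A(x)t=0$ for all $x\in X$. We now extend the immobility orders of [7] from directions to curves.

A *$K$-curve* is a real-analytic map $\gamma$ from a neighbourhood of $0\in\mathbb R$ to $\mathbb R^k$ such that $\gamma(s)\in K$ for all small $s>0$. We write $\dim\gamma$ for the dimension of the linear span of its values near $0$. If $\gamma(s)=\sum_ps^p\gamma^{(p)}$, then

$$\gamma(s)\gamma(s)^T=\sum_{r\ge0}s^rM_r(\gamma),\qquad M_r(\gamma):=\sum_{p=0}^r\gamma^{(p)}(\gamma^{(r-p)})^T.$$

Thus $M_r(\gamma)\bullet D$ is the coefficient of $s^r$ in $\gamma(s)^TD\gamma(s)$.

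**Definition 2.3.** The *immobility order* $q(\gamma)$ of a $K$-curve is the smallest $r$ such that $M_r(\gamma)\bullet\mathcal A(x)\ne0$ for some $x\in X$. If there is no such $r$, then $q(\gamma):=\infty$.

For a line $t+sl$ through an immobile index of the orthant, this number equals $q(t,l)+1$ in the notation of [7].

The first nonzero Taylor coefficient of a function that is nonnegative for small $s>0$ is positive. Hence, for all $x\in X$,

$$M_r(\gamma)\bullet\mathcal A(x)=0\ \text{ if }r<q(\gamma),\qquad M_r(\gamma)\bullet\mathcal A(x)\ge0\ \text{ if }r=q(\gamma).\tag{5}$$

It follows that $q(\gamma)=\operatorname{ord}\gamma^T\mathcal A(\bar x)\gamma$ for any point $\bar x$ in the relative interior of $X$.

Our multipliers are finite sums

$$\Omega=\sum_{j\in J}y_jM_{r_j}(\gamma_j),\qquad0\le r_j\le q(\gamma_j),\qquad y_j\ge0\ \text{ whenever }r_j=q(\gamma_j),\tag{6}$$

where the $\gamma_j$ are $K$-curves and $y_j\in\mathbb R$. By (5), every such matrix satisfies

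$$\Omega\bullet\mathcal A(x)\ge0\quad\forall x\in X.\tag{7}$$

**Definition 2.4.** Let $\mathcal W$ be a subspace of $\mathcal S(k)$. A *$\mathcal W$-leading matrix* is a matrix $M_r(\gamma)$, where $\gamma$ is a $K$-curve, $\dim\gamma\le4$, $r\le5$, and

$$M_0(\gamma),\dots,M_{r-1}(\gamma)\in\mathcal W^\perp,\qquad M_r(\gamma)\notin\mathcal W^\perp.$$

For such a matrix, the argument used for (5) gives

$$M_r(\gamma)\bullet D\ge0\quad\text{for all }D\in\mathcal W\cap\mathcal C(K\cap\operatorname{span}\gamma).\tag{8}$$

## 3. Optimality conditions for LCP problems over one-quadric cones

We first separate a sequence of nonnegative vectors into components of different magnitudes.

**Lemma 3.1.** *Every sequence of nonzero vectors $z^\nu\in\mathbb R^l_+$ has a subsequence of the form*

$$z^\nu=\sum_{p=1}^m\alpha_pu_p,\qquad\alpha_p=\alpha_p(\nu)>0,\qquad\alpha_{p+1}/\alpha_p\to0,\tag{9}$$

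*where the vectors $u_p\in\mathbb R^l_+$ do not depend on $\nu$.*

**Proof.** Along a subsequence, $z^\nu/\|z^\nu\|\to v_1$. Then $\beta_1:=v_1^Tz^\nu$ is asymptotic to $\|z^\nu\|$, and the remainder $z^\nu-\beta_1v_1$ is $o(\beta_1)$ and orthogonal to $v_1$. Along a further subsequence, the remainder is either always zero or never zero. In the latter case, repeat the construction with the remainder. After at most $l$ steps we have

$$z^\nu=\sum_{p=1}^m\beta_pv_p,\qquad\beta_p>0,\qquad\beta_{p+1}/\beta_p\to0.$$

Since $z^\nu\ge0$, in each coordinate the first nonzero entry among those of $v_1,\dots,v_m$ is positive. Therefore $u_p:=v_1+\varepsilon v_2+\dots+\varepsilon^{p-1}v_p\ge0$ for a small fixed $\varepsilon>0$ and all $p$. For large $\nu$, (9) holds with $\alpha_p=\varepsilon^{1-p}\beta_p-\varepsilon^{-p}\beta_{p+1}$, where $\beta_{m+1}:=0$. $\square$

Let $g$ be a quadratic form, put $Z:=\{z\in\mathbb R^l_+:\ g(z)=0\}$, and fix a sequence (9) in $Z$. A *pair* is $\omega=(p,p')$ with $1\le p\le p'\le m$, also written $pp'$. Put $\xi^\omega:=\xi_p\xi_{p'}$, and define the coefficients $h_\omega$ of a quadratic form $h$ by

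$$h\Big(\sum_p\xi_pu_p\Big)=\sum_\omega h_\omega\xi^\omega.$$

Passing to a subsequence, we assume that all ratios $\alpha^\pi/\alpha^\omega$ converge in $[0,\infty]$. We say that $\omega$ *dominates* $\pi$ if $\alpha^\pi/\alpha^\omega\to0$. We write $\omega\prec\pi$ if $\omega\le\pi$ componentwise and $\omega\ne\pi$. Two properties are immediate:

* **(D1)** If $\omega\prec\pi$, then $\omega$ dominates $\pi$.
* **(D2)** If $\omega$ dominates $\sigma$ and $\pi$ does not dominate $\sigma$, then $\omega$ dominates $\pi$.

The *top* of a set of pairs consists of those members that no member dominates. Ratios of monomials within the top have finite positive limits, and each member of the top dominates all members outside it.

Let $S$ be the top of $\{\omega:\ g_\omega\ne0\}$, and put $S_\pm:=\{\sigma\in S:\ \pm g_\sigma>0\}$. If $S\neq\emptyset$, choose $\sigma_0\in S$. Dividing $g(z^\nu)=0$ by $\alpha^{\sigma_0}$ and taking the limit gives

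$$\sum_{\sigma\in S}g_\sigma\lim_\nu\frac{\alpha^\sigma}{\alpha^{\sigma_0}}=0.\tag{10}$$

Thus $S_+$ and $S_-$ are both nonempty whenever $S$ is.

The next lemma isolates one coefficient by means of a curve in $Z$.

**Lemma 3.2.** *Let $\pi=(i,j)$ be a pair, and let $\mathcal H$ be a set of quadratic forms whose coefficients vanish at all pairs dominating $\pi$. Suppose that one of the following holds:*

*(A) $g_{ii}=g_{ij}=g_{jj}=0$;*

*(B) $\rho$ is the first of the pairs $ii,ij,jj$ with $g_\rho\ne0$, and some $\sigma\in S$ satisfies $g_\sigma g_\rho<0$ and $h_\sigma=0$ for all $h\in\mathcal H$.*

*Then there exist a $Z$-curve $\zeta$ with $\dim\zeta\le4$, an integer $0\le r\le5$ and a number $\kappa>0$ such that*

$$h(\zeta(s))=\kappa h_\pi s^r+O(s^{r+1})\quad\forall h\in\mathcal H.\tag{11}$$

**Proof.** Under (A), take $\zeta=u_i$ and $r=0$ if $i=j$. If $i<j$, take $\zeta=u_i+su_j$ and $r=1$; here $h_{ii}=0$ by (D1).

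Assume (B). Write $\sigma=(a,b)$ and $I:=\{a,b,i,j\}$. In the rest of the proof, all pairs have their entries in $I$. By (D1),

$$g_\omega=0\ \text{ for }\omega\prec\sigma,\qquad h_\omega=0\ \text{ for }\omega\prec\pi,\ h\in\mathcal H.\tag{12}$$

We shall choose integer weights $w_p\ge0$, $p\in I$. With $w(pp'):=w_p+w_{p'}$, they will satisfy:

* **(G)** $g_\omega=0$ whenever $w(\omega)<w(\sigma)$;
* **(H)** $h_\omega=0$ for all $h\in\mathcal H$ whenever $\omega\ne\pi$ and $w(\omega)\le w(\pi)$.

Put $z(\xi,s):=\sum_{p\in I}\xi_ps^{w_p}u_p$. Under (G) and (H), uniformly for bounded $\xi$,

$$g(z(\xi,s))=s^{w(\sigma)}\big(g^0(\xi)+O(s)\big),\qquad h(z(\xi,s))=s^{w(\pi)}\big(h_\pi\xi^\pi+O(s)\big),\tag{13}$$

where $g^0(\xi):=\sum_{w(\omega)=w(\sigma)}g_\omega\xi^\omega$.

The form $g^0$ has the sign of $g_\sigma$ at some point $\xi''$ with all coordinates positive. To see this, first take $\xi_a=1$, take $\xi_b=\varepsilon$ if $b\ne a$, and set the other coordinates to zero. The value of $g^0$ is $g_\sigma$ if $a=b$. If $a<b$, it is $g_\sigma\varepsilon+O(\varepsilon^2)$, because $g_{aa}=0$. Now perturb this point slightly.

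We have $\rho\ne\sigma$ because the signs differ, and $\rho\prec\sigma$ is excluded by (12). Two cases remain.

*Case 1: $\sigma\prec\rho$.* Then $b\le j$. Set $w_p=0$ for $p\le i$ and $w_p=1$ for $p>i$. Every pair $\omega\ne\pi$ with $w(\omega)\le w(\pi)$ satisfies $\omega\prec\pi$, so (H) holds.

Condition (G) is void if $w(\sigma)=0$. If $w(\sigma)=1$, then $a\le i<b$, and the pairs to check are $aa,ai,ii$. The first two are $\prec\sigma$. Also $g_{ii}=0$, since $\sigma\prec\rho$ forces $\rho\ne ii$. If $w(\sigma)=2$, then $i<a$, so $\rho=jj$ and $g_{ii}=g_{ij}=0$. The other pairs to check, $ia$ and $ib$, are $\prec\sigma$. Thus (G) holds.

Let $\xi'$ be the indicator vector of $\{i,j\}$, and put $\xi(\theta):=(1-\theta)\xi'+\theta\xi''$. For small $s>0$, the number $g(z(\xi',s))$ has the sign of $g_\rho$, while $g(z(\xi'',s))$ has the sign of $g_\sigma$. Hence $\theta\mapsto g(z(\xi(\theta),s))$, a polynomial of degree at most two, has exactly one root $\theta(s)$ in $(0,1)$. This root is simple and depends continuously on $s$.

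The coefficients of this polynomial are polynomials in $s$, and its discriminant $\Delta(s)$ is positive for small $s>0$. Therefore $\sqrt{\Delta(s^2)}$ extends analytically from $s>0$ to a neighbourhood of $0$. By the formula for the roots of a linear or quadratic equation, $\theta(s^2)$ extends meromorphically. It is bounded for $s>0$, so the extension is analytic.

Consequently, $\zeta(s):=z(\xi(\theta(s^2)),s^2)$ is a $Z$-curve. The coordinates $\xi_i(\theta)$ and $\xi_j(\theta)$ are positive on $[0,1]$, so (13) gives (11) with $r=2w(\pi)\le2$.

*Case 2: $\sigma$ and $\rho=(\rho_1,\rho_2)$ are not comparable componentwise.* Then either $a<\rho_1\le\rho_2<b$ or $\rho_1<a\le b<\rho_2$, and the latter requires $\rho=ij$. The table lists all possibilities, a choice of weights for each, and the pairs to be checked. When indices coincide, $\pi$ itself is disregarded in the column for (H).

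| Row | $\rho$ | Position | $(w_a,w_b,w_i,w_j)$ | Pairs in (G) | Pairs in (H) | $w(\pi)$ |
|---|---|---|---|---|---|---|
| 1 | $ii$ | $a<i=j<b$ | $(0,2,1,1)$ | $aa,ai$ | $aa,ai,ab$ | 2 |
| 2 | $ii$ | $a<i<b\le j$ | $(0,2,1,2)$ | $aa,ai$ | $aa,ai,ab,aj,ii,ib$ | 3 |
| 3 | $ii$ | $a<i<j<b$ | $(0,4,2,3)$ | $aa,ai,aj$ | $aa,ai,aj,ab,ii$ | 5 |
| 4 | $ij$ | $a<i<j<b$ | $(0,3,1,2)$ | $aa,ai,aj,ii$ | $aa,ai,aj,ab,ii$ | 3 |
| 5 | $ij$ | $i<a<b<j$ | $(1,2,0,3)$ | $ii,ia,ib,aa$ | $ii,ia,ib,aa,ab$ | 3 |
| 6 | $ij$ | $i<a=b<j$ | $(1,1,0,2)$ | $ii,ia$ | $ii,ia,aa$ | 2 |
| 7 | $jj$ | $a\le i<j<b$ | $(0,2,0,1)$ | $aa,ai,aj,ii,ij$ | $aa,ai,aj,ii$ | 1 |
| 8 | $jj$ | $i<a<j<b$ | $(2,4,0,3)$ | $ii,ia,ij,ib,aa,aj$ | $ii,ia$ | 3 |

Every pair listed for (G) is either $\prec\sigma$ or comes before $\rho$ in the list $ii,ij,jj$. Hence (G) holds.

Every pair listed for (H) is either $\prec\pi$ or equal to $\sigma$, except for $aa$ in row 5. In that row $g_\pi\ne0$, so $\pi$ does not dominate $\sigma$. Since $aa$ dominates $\sigma$, it dominates $\pi$ by (D2), and $h_{aa}=0$. Hence (H) holds.

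In every row, $w(\rho)=w(\sigma)$. Take $\xi_i=1$, take $\xi_j=\varepsilon$ if $j\ne i$, and set the other coordinates to zero. For small $\varepsilon>0$, the form $g^0$ has the sign of $g_\rho$ at this point, and hence also at a nearby point $\xi'>0$.

The restriction of $g^0$ to the segment $[\xi',\xi'']$ therefore has a simple zero in the interior of the segment. Apply the analytic implicit function theorem to the polynomial $s^{-w(\sigma)}g(z(\xi,s))$ on this segment. It yields an analytic map $\xi(s)>0$ with $g(z(\xi(s),s))=0$. By (13), the curve $\zeta(s):=z(\xi(s),s)$ satisfies (11) with $r=w(\pi)\le5$.

In both cases, $\zeta$ lies in the span of $u_a,u_b,u_i,u_j$. $\square$

We can now describe the limits of rescaled constraints.

**Lemma 3.3.** *Let $K$ be a one-quadric cone and $\mathcal W$ a subspace of $\mathcal S(k)$. Let $t^\nu\in K$ satisfy $t^\nu(t^\nu)^T\notin\mathcal W^\perp$ for all $\nu$. Then there exist numbers $\mu_\nu>0$ and a positive combination $M$ of $\mathcal W$-leading matrices such that, along a subsequence,*

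$$(t^\nu)^TDt^\nu/\mu_\nu\to M\bullet D\quad\forall D\in\mathcal W.$$

**Proof.** We may assume that all $t^\nu$ lie in one set (4), say $t^\nu=Bz^\nu$ with $z^\nu\in Z\setminus\{0\}$. Apply Lemma 3.1 and use the notation that follows it. Let $\mathcal F$ be the space of forms $f(z)=(Bz)^TD(Bz)$, $D\in\mathcal W$.

Call a linear functional $\psi$ on $\mathcal F$ *realizable* if

$$f(\zeta(s))=\kappa\psi(f)s^r+O(s^{r+1})\quad\forall f\in\mathcal F$$

for some $Z$-curve $\zeta$ with $\dim\zeta\le4$, some $r\le5$ and some $\kappa>0$. If $\psi\ne0$, then $M_r(B\zeta)$ is a $\mathcal W$-leading matrix that represents $\kappa\psi$.

For $\sigma\in S$, put $f^\sigma:=f-(f_\sigma/g_\sigma)g$. Put $f':=f^{\sigma_0}$ if $S\ne\emptyset$, and $f':=f$ otherwise. All these forms agree with $f$ on $Z$, and

$$f^\sigma=f'-(f'_\sigma/g_\sigma)g,\qquad f^\sigma_\sigma=0.\tag{14}$$

Let $E$ be the top of the set of pairs $\pi$ with $f'_\pi\ne0$ for some $f\in\mathcal F$. It is nonempty by the assumption on $t^\nu$. Fix $\pi_0\in E$, and set $\mu_\nu:=\alpha^{\pi_0}$ and $\lambda_\pi:=\lim\alpha^\pi/\mu_\nu$. Then

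$$f(z^\nu)/\mu_\nu\to\sum_{\pi\in E}\lambda_\pi f'_\pi,\qquad0<\lambda_\pi<\infty\ \ (\pi\in E).\tag{15}$$

It suffices to write this limit as a positive combination of realizable functionals, at least one of them nonzero. The zero ones can then be discarded.

*Pairs $\pi\in E\setminus S$.* We show that the nonzero functional $f\mapsto f'_\pi$ is realizable. If (A) holds for $\pi$, apply Lemma 3.2 to $\mathcal H=\{f':f\in\mathcal F\}$.

Otherwise $S\ne\emptyset$, and by (10) we can choose $\sigma\in S$ with $g_\sigma g_\rho<0$. If $\sigma$ dominates $\pi$, then $f'_\sigma=0$, and $f^\sigma=f'$ by (14). If $\sigma$ does not dominate $\pi$, then every pair dominating $\pi$ dominates $\sigma$, so the coefficients of $g$ vanish at all such pairs. In that case $g_\pi=0$ as well, since $\pi\notin S$.

In either case, $f^\sigma$ and $f'$ have the same coefficients at $\pi$ and at all pairs dominating $\pi$. Lemma 3.2(B), applied to $\mathcal H=\{f^\sigma:f\in\mathcal F\}$, gives the claim.

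*Pairs in $E\cap S$.* Suppose that $E\cap S\ne\emptyset$. Then $0<\lambda_\sigma<\infty$ for all $\sigma\in S$, and $f'_\sigma=0$ for $\sigma\in S\setminus E$. By (10),

$$G:=\sum_{\pi\in S_+}\lambda_\pi g_\pi=\sum_{\sigma\in S_-}\lambda_\sigma|g_\sigma|>0.$$

For $\pi\in S_+$ and $\sigma\in S_-$, (14) gives $f^\sigma_\pi=f'_\pi+f'_\sigma g_\pi/|g_\sigma|$. Therefore

$$\sum_{\pi\in E\cap S}\lambda_\pi f'_\pi=\sum_{\pi\in S}\lambda_\pi f'_\pi=\sum_{\pi\in S_+}\sum_{\sigma\in S_-}\frac{\lambda_\pi\lambda_\sigma|g_\sigma|}{G}\,f^\sigma_\pi.\tag{16}$$

Each functional $f\mapsto f^\sigma_\pi$ in (16) is realizable by Lemma 3.2(B). Indeed, here $\rho=\pi$, and the coefficients of both $f'$ and $g$ vanish at the pairs dominating $\pi$.

If all these functionals were zero, then for each $f$ the ratio $f'_\sigma/g_\sigma$ would be constant on $S$. It vanishes at $\sigma_0$, so it would vanish on $S$. This contradicts $E\cap S\ne\emptyset$, and the proof is complete. $\square$

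**Lemma 3.4.** *Let $K$ be a one-quadric cone, $\mathcal W$ a subspace of $\mathcal S(k)$, and $F:=\mathcal W\cap\mathcal C(K)$. At least one of the following holds:*

*(i) some positive combination of $\mathcal W$-leading matrices belongs to $\mathcal W^\perp$;*

*(ii) $F$ has nonempty interior in $\mathcal W$, and every nonzero linear functional on $\mathcal W$ that is nonnegative on $F$ is represented by a positive combination of $\mathcal W$-leading matrices.*

**Proof.** Suppose that (i) fails. Let $\Pi$ be the orthogonal projection onto $\mathcal W$, and let $\Lambda$ be the closure of

$$\{\Pi(tt^T)/\|\Pi(tt^T)\|:\ t\in K,\ \Pi(tt^T)\ne0\}.$$

Then $\Lambda$ is compact and $F=\{D\in\mathcal W:\ U\bullet D\ge0\ \forall U\in\Lambda\}$. If $\Lambda=\emptyset$, then $F=\mathcal W$ and (ii) is clear.

Otherwise, apply Lemma 3.3 to a sequence defining a point $U\in\Lambda$. The resulting matrix satisfies $\Pi M\ne0$, because (i) fails. Hence $U=\Pi M/\|\Pi M\|$.

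Every point of the compact set $\operatorname{conv}\Lambda$ is therefore the projection of a positive combination of $\mathcal W$-leading matrices. Since (i) fails, $0\notin\operatorname{conv}\Lambda$. By separation, some $D\in\mathcal W$ has $U\bullet D>0$ for all $U\in\Lambda$, and this $D$ is interior to $F$. Moreover, the cone $\mathbb R_+\operatorname{conv}\Lambda$ is closed. By the bipolar theorem, it is the dual cone of $F$ in $\mathcal W$. This proves (ii). $\square$

**Lemma 3.5.** *Let $K$ be a one-quadric cone, and suppose that $v:=\inf_{x\in X}c^Tx$ is finite. Then there is a matrix $\Omega$ of the form (6) with*

$$|J|\le n,\qquad r_j\le5,\qquad\dim\gamma_j\le4\quad(j\in J),\tag{17}$$

*such that*

$$\Omega\bullet\mathcal A(x)=c^Tx-v\quad\forall x\in\mathbb R^n.\tag{18}$$

**Proof.** We construct affine sets $Y_m\supset X$, starting from $Y_0:=\mathbb R^n$. Put $\mathcal W_m:=\operatorname{span}\mathcal A(Y_m)$.

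Suppose that Lemma 3.4(i) holds for $\mathcal W_m$. By (8), each matrix in the positive combination has a nonnegative inner product with $\mathcal A(x)$ for $x\in X$. All these inner products must therefore vanish. Choose one of the matrices, $N_m=M_r(\gamma)$. It satisfies $r<q(\gamma)$. Set

$$Y_{m+1}:=\{x\in Y_m:\ N_m\bullet\mathcal A(x)=0\}.$$

Then $X\subset Y_{m+1}$, and $Y_{m+1}\ne Y_m$ because $N_m\notin\mathcal W_m^\perp$. After $m_0\le n$ steps we reach a set $Y:=Y_{m_0}$ such that (ii) holds for $\mathcal W:=\mathcal W_{m_0}$.

Take $\bar x\in X$ and an interior point $D=\sum_pd_p\mathcal A(x^p)$ of $F$, where $x^p\in Y$. For small $\varepsilon>0$,

$$\mathcal A(\bar x)+\varepsilon D=\Big(1+\varepsilon\sum_pd_p\Big)\mathcal A(\hat x)$$

for some $\hat x\in Y$. Thus $\mathcal A(\hat x)$ is interior to $F$ in $\mathcal W$, and the problem

$$\min\{c^Tx:\ x\in Y,\ \mathcal A(x)\in F\}$$

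satisfies the Slater condition. Its feasible set is $X$.

By conic duality under the Slater condition [20], there is $U\in\mathcal W$, nonnegative on $F$, such that $c^Tx-U\bullet\mathcal A(x)\ge v$ on $Y$. An affine function bounded below on $Y$ is constant. The constant equals $v$, because $U\bullet\mathcal A(x)\ge0$ on $X$.

By (ii), the functional $U$ is represented on $\mathcal W$ by a matrix $M$ that is zero or a positive combination of $\mathcal W$-leading matrices. Each of these has $r\le q(\gamma)$, since $\mathcal A(X)\subset\mathcal W$. The affine function $c^Tx-v-M\bullet\mathcal A(x)$ vanishes on $Y$, so it is a linear combination of the functions $N_m\bullet\mathcal A(x)$, $m<m_0$, that define $Y$. Adding the corresponding combination of the $N_m$ to $M$ gives a matrix (6) that satisfies (18) and all of (17) except possibly $|J|\le n$.

Finally, discard the terms with $y_j=0$, put $\Omega_j:=\operatorname{sign}(y_j)M_{r_j}(\gamma_j)$, and consider the linear program

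$$\max_{\eta\ge0}\ -\sum_j\eta_j\,\Omega_j\bullet A_0\quad\text{s.t.}\quad\sum_j\eta_j\,\Omega_j\bullet A_i=c_i,\ \ i=1,\dots,n.$$

By (7), its value is at most $v$, and $\eta_j=|y_j|$ attains $v$. A basic optimal solution has at most $n$ nonzero entries and gives the required matrix. $\square$

We arrive at the main result.

**Theorem 3.6.** *Let $K$ be a one-quadric cone. A vector $x^0\in X$ is optimal in problem (3) if and only if there exist $K$-curves $\gamma_j$, integers $r_j$ and real numbers $y_j$, $j\in J$, with*

$$|J|\le n,\qquad\dim\gamma_j\le4,\qquad0\le r_j\le\min\{5,q(\gamma_j)\},\qquad y_j\ge0\ \text{ whenever }r_j=q(\gamma_j),$$

*such that the matrix $\Omega=\sum_{j\in J}y_jM_{r_j}(\gamma_j)$ satisfies*

$$\Omega\bullet A_i=c_i,\ \ i=1,\dots,n,\qquad\Omega\bullet\mathcal A(x^0)=0.\tag{19}$$

*If $K$ is polyhedral, one can take $r_j\le1$ and curves of the form $u+su'$ with $u,u'\in K$.*

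**Proof.** If (19) holds, then (7) gives $c^Tx-c^Tx^0=\Omega\bullet\mathcal A(x)\ge0$ for all $x\in X$. Conversely, if $x^0$ is optimal, then (18) with $v=c^Tx^0$ gives (19).

All curves in the construction come from Lemma 3.2. For polyhedral $K$ we take $g=0$, so only case (A) occurs. This proves the last assertion. $\square$

Let us compare this with [7]. Let $K=\mathbb R^k_+$, and consider a nonzero term of $\Omega$ with $\gamma=u+su'$. If $q(\gamma)=0$, the term has the form $\tau\tau^T$ with $\tau\ge0$. Otherwise $u$ is immobile, and the term equals $lu^T+ul^T$, where $l=yu/2$ if $r=0$ and $l=yu'$ if $r=1$.

For immobile $u$ we have $\mathcal A(x)u\ge0$ on $X$. Suppose that $e_p^T\mathcal A(x)u$ does not vanish identically on $X$. Then $u_p=0$. If $r=1$ and $y<0$, then also $u'_p=0$, because $u'^T\mathcal A(x)u=0$ on $X$. In all cases $l_p\ge0$, which is the sign condition of [7]. Thus Theorem 3.6 contains the criterion (2), without the finiteness assumption.

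The following examples show that the theorem is sharp. In both, $K$ is convex and the immobile indices form a single ray, so the isolation assumption of [7] would not improve the bounds.

**Example 3.7 (order five and dimension four are necessary).** Let

$$K=\{t\in\mathbb R^4_+:\ t_1t_4\ge t_2^2\},\qquad t^T\mathcal A(x)t=t_4^2+x_1t_2t_3+x_2t_3^2+x_3t_2t_4,\qquad c=(1,0,0)^T.$$

Then $\mathbb R^3_+\subset X$, and the immobile indices form the ray $\mathbb R_+e_1$. Along the $K$-curve $\gamma(s)=(1,s^2,s^3,s^4)^T$,

$$\gamma^T\mathcal A(x)\gamma=x_1s^5+(x_2+x_3)s^6+s^8.$$

Hence $q(\gamma)=5$, and $\Omega=M_5(\gamma)=e_2e_3^T+e_3e_2^T$ certifies that $x^0=0$ is optimal.

Now let $\Omega$ be any matrix (6) satisfying (19). Since $X$ has nonempty interior, $q(\gamma_j)$ is the least of the orders of the four nonnegative functions $\gamma_j^TA_i\gamma_j$. Terms with $r_j<q(\gamma_j)$ contribute zero to each $\Omega\bullet A_i$, and the other terms contribute nonnegative amounts.

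We have $\Omega\bullet A_1=1$ and $\Omega\bullet A_2=\Omega\bullet A_3=0$. So along the curve of some term,

$$r_j=\operatorname{ord}(t_2t_3)<\min\{\operatorname{ord}t_3^2,\ \operatorname{ord}(t_2t_4)\}.$$

With $w_p:=\operatorname{ord}t_p$, this means $w_2<w_3<w_4$. The inequality $t_1t_4\ge t_2^2$ gives $w_1+w_4\le2w_2$. Hence $w_1<w_2$ and $w_2+2\le w_4\le2w_2$. It follows that $w_2\ge2$ and $r_j=w_2+w_3\ge5$. The four coordinates have distinct finite orders, so they are linearly independent and $\dim\gamma_j=4$.

**Example 3.8 (two quadrics admit no dimension-free bounds).** Let $d\ge2$ and $k=d+2$. For $t\in\mathbb R^k$, put

$$z:=t_{d+1}+t_{d+2},\qquad R_0:=\sum_{p=1}^dt_p^2,\qquad R_1:=\sum_{p=1}^{d-1}t_pt_{p+1},$$

$$g_1:=z^2-R_0,\qquad g_2:=zt_{d+2}-(R_0-R_1).$$

Let $K:=\{t\in\mathbb R^k_+:\ g_1\ge0,\ g_2\ge0\}$. The form $R_0-R_1$ is positive definite in $t_1,\dots,t_d$, so both inequalities are second-order cone constraints on the orthant. Consider the problem

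$$\min_{x\in\mathbb R}x\quad\text{s.t.}\quad f(t)+xt_d^2\ge0\ \ \forall t\in K,\qquad f:=R_0-t_1^2-t_{d+1}^2+2g_1.$$

On $K\setminus\{0\}$ we have $z>0$. With $\lambda:=t_{d+1}/z\in[0,1]$, direct expansion gives

$$f=\Phi(\lambda)+2\lambda g_2+(2-2\lambda+\lambda^2)g_1,\qquad\Phi(\lambda):=\sum_{p=1}^{d-1}(t_{p+1}-\lambda t_p)^2+\lambda^2t_d^2.\tag{20}$$

Thus $f\ge\Phi(\lambda)\ge0$ on $K\setminus\{0\}$.

For small $s>0$, take $t_p=s^{p-1}$ for $p\le d$, and

$$t_{d+1}=R_1/\sqrt{R_0},\qquad t_{d+2}=(R_0-R_1)/\sqrt{R_0}.$$

Then $g_1=g_2=0$, and $\lambda=R_1/R_0$ minimizes $\Phi$. Hence $f\le\Phi(s)=s^2t_d^2$. Consequently $X=[0,\infty)$, and $x^0=0$ is optimal. By (20), the immobile indices form the ray $\mathbb R_+(e_1+e_k)$.

Suppose that $f/t_d^2\to0$ along a sequence or a curve in $K$ with $t_d>0$. By (20), $\lambda\to0$ and $t_{p+1}=\lambda t_p+o(t_d)$ for $p<d$. Downward induction on $p$ gives

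$$t_{p+1}/t_p\to0,\qquad p=1,\dots,d-1.\tag{21}$$

As in Example 3.7, any matrix (6) satisfying (19) has a term with $r_j=\operatorname{ord}t_d^2<\operatorname{ord}f$. By (21), $\operatorname{ord}t_1<\dots<\operatorname{ord}t_d$ along its curve. Therefore

$$r_j\ge2d-2=2k-6,\qquad\dim\gamma_j\ge d=k-2.$$

## 4. The regularized dual problem and an exact finite reduction

Let $\mathcal M$ be the convex cone of all matrices (6) with $r_j\le5$ and $\dim\gamma_j\le4$. No closure is taken in this definition. The corresponding regularized dual of (3) is

$$\max_W\ (-W\bullet A_0)\quad\text{s.t.}\quad W\bullet A_i=c_i,\ \ i=1,\dots,n,\qquad W\in\mathcal M.\tag{22}$$

**Proposition 4.1.** *Let $K$ be a one-quadric cone, and let problem (3) have a finite optimal value, attained or not. Then problem (22) has an optimal solution, and the two optimal values coincide.*

**Proof.** If $x\in X$ and $W$ is feasible in (22), then $c^Tx+W\bullet A_0=W\bullet\mathcal A(x)\ge0$ by (7). The matrix from Lemma 3.5 is feasible in (22) and has value $v$. $\square$

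Like the regularized dual in [7], problem (22) uses immobility information. We next derive a statement that does not refer to it.

Under Slater-type conditions, a convex SIP problem in $n$ variables can be reduced to $n$ of its constraints [18]. For one-quadric cones, no such condition is needed if single indices are replaced by sections of dimension at most four.

**Theorem 4.2.** *Let $K$ be a one-quadric cone, $Y\subset\mathbb R^n$ a convex set, and $\varphi:Y\to\mathbb R$ a convex function. Let $\mathcal A:Y\to\mathcal S(k)$ be such that $x\mapsto t^T\mathcal A(x)t$ is concave for every $t\in K$. Suppose that the problem*

$$v:=\inf\{\varphi(x):\ x\in Y,\ \mathcal A(x)\in\mathcal C(K)\}$$

*is feasible. Then there are subspaces $L_j\subset\mathbb R^k$, $j\in J$, with $|J|\le n$ and $\dim L_j\le4$, such that*

$$v=\inf\{\varphi(x):\ x\in Y,\ \mathcal A(x)\in\mathcal C(K\cap L_j)\ \ \forall j\in J\}.\tag{23}$$

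*In particular, a feasible point is optimal if and only if it is optimal in some relaxation of this form.*

**Proof.** If $v=-\infty$, take $J=\emptyset$. Otherwise, consider

$$\mathcal G_0:=\{\mathcal A(x)-D:\ x\in Y,\ \varphi(x)<v,\ D\in\mathcal C(K)\}.$$

This set is convex by the assumptions on $\varphi$ and $\mathcal A$, and it is disjoint from $\mathcal C(K)$.

Let $\mathcal G_m\subset\mathcal G_0$ be nonempty and convex, and put $\mathcal W:=\operatorname{span}\mathcal G_m$. We claim that some positive combination $M$ of $\mathcal W$-leading matrices satisfies $M\bullet D\le0$ for all $D\in\mathcal G_m$. In case (i) of Lemma 3.4 this is immediate. In case (ii), separate $\mathcal G_m$ from the cone $F$ within $\mathcal W$. The separating functional is nonzero, nonnegative on $F$ and nonpositive on $\mathcal G_m$, so (ii) proves the claim.

Let $\mathcal G_{m+1}$ be the intersection of $\mathcal G_m$ with the cones $\mathcal C(K\cap\operatorname{span}\gamma)$, taken over the finitely many curves that occur in $M$. By (8) and the claim, every leading matrix in $M$ is orthogonal to $\mathcal G_{m+1}$. None of them lies in $\mathcal W^\perp$, so the dimension of the span decreases.

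Since $0\notin\mathcal G_0$, we reach the empty set after finitely many steps. We thus obtain finitely many subspaces $L$ of dimension at most four such that the convex sets

$$\{x\in Y:\ \varphi(x)<v\}\qquad\text{and}\qquad X_L:=\{x\in Y:\ \mathcal A(x)\in\mathcal C(K\cap L)\}$$

have no common point.

By Helly's theorem, some subfamily of at most $n+1$ of these sets has no common point. It must include the first set, because every $X_L$ contains the nonempty feasible set. Its remaining members give "$\le$" in (23). The reverse inequality holds for every relaxation. $\square$

The number four is again sharp. In Example 3.7, suppose that finitely many sections of dimension at most three preserved the optimal value. Their union $K'$ is a one-quadric cone, so Theorem 3.6 applies to it. The argument of that example then produces a $K'$-curve of dimension four. This is impossible, because an analytic curve contained in a finite union of subspaces lies in one of them.

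In Example 3.8, suppose that finitely many sections preserve the optimal value. Each $x=-1/\nu$ is then infeasible in the relaxation, so one section contains a sequence with $f/t_d^2\to0$. By (21), the coordinates $t_1,\dots,t_d$ are linearly independent on that section. Its dimension is therefore at least $k-2$.

## 5. Conclusions

We have extended the immobile-index criterion from polyhedral index cones to one-quadric cones, with no CQ and no assumption on the immobile indices. At most $n$ Taylor coefficients of order at most five, along curves spanning at most four dimensions, always suffice. The same construction gives an attained dual without a gap when the optimal value is finite, and an exact finite reduction of feasible convex problems.

The bounds five and four are attained already for a convex cone in $\mathbb R^4$. With two second-order cone constraints, both quantities can grow at least linearly with $k$.

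Two questions remain open here. The first is the exact growth of the necessary order for a fixed number $m\ge2$ of quadrics. The second is how to compute the curves efficiently from the problem data, since our proof obtains them by compactness.
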